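\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\GDd}{\mathrm{G}(D,d)}
\newcommand{\B}{\mathrm{B}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Sp}{\operatorname{Sp}}

\title{Recovery of multiple subspaces by overfitted\\ geometric $l_p$ minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider i.i.d.\ data from a mixture of $K$ components on $d$-dimensional subspaces of $\R^D$ and an arbitrary bounded outlier component. We ask what happens when the $l_p$ energy is minimized over $M\gg K$ subspaces. If $0<p\le1$ and $M$ is large enough, then with overwhelming probability the minimizer contains all the underlying subspaces exactly. This holds for any fraction of outliers and requires no separation condition. For $d\ge2$ and a small minimal mixture weight $\alpha$, the number of subspaces needed in the worst case is of order $\alpha^{-1/(1-p)}$ when $p<1$, but is exponential in $D$ when $p=1$. If $p>1$, then an arbitrarily small fraction of outliers can keep every fitted subspace far from the underlying one. The transition at $p=1$ is the first in a sequence of transitions at $p=1,\ldots,d-1$: in the worst case, the best fitted subspace misses exactly $\min(\lfloor p\rfloor,d-1)$ dimensions of an underlying subspace.
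\end{abstract}

\section{Introduction}\label{sec:intro}

Hybrid linear modeling (HLM) describes a data set by a union of subspaces. A standard way to fit such a model is to fix $p>0$ and an integer $M$, and to minimize
\begin{equation}\label{eq:energy}
e_p(\nu,\cS)=\int\dist^p(x,\cS)\,d\nu(x),\qquad \dist(x,\cS)=\min_{1\le j\le M}\dist(x,L_j),
\end{equation}
over all $M$-tuples $\cS=(L_1,\ldots,L_M)$ of $d$-dimensional linear subspaces ($d$-subspaces), where $\nu$ is the empirical distribution of the data. Lerman and Zhang \cite{LZ11} analyzed this estimator when $M$ equals the number $K$ of underlying subspaces. They proved that for $p\le1$ it recovers these subspaces exactly, provided that the outliers are few compared with the smallest cluster and with the separation between the subspaces.

In practice $K$ is seldom known, and it is tempting to choose $M$ generously. We ask whether the underlying subspaces then appear among the fitted ones.

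Two effects compete. On one hand, the extra subspaces absorb outliers. Among $M$ subspaces there is one that serves at most a fraction $1/M$ of the data, and it can be moved at little cost to a missing underlying subspace. On the other hand, subspaces fitted to the outliers can jointly imitate an underlying subspace, even though none of them is close to it. For example, $M$ planes that cut a given plane along evenly spaced lines pass within $O(1/M)$ of every point of its unit disk. Omitting the given plane then costs only $O(M^{-p})$. We show that the comparison of $M^{-1}$ with $M^{-p}$, and more generally with $M^{-p/r}$ for integers $r<d$, determines the worst-case behavior of the overfitted estimator.

\subsection{Background and related work}

The energy \eqref{eq:energy} underlies the $K$-subspaces algorithm when $p=2$ \cite{BM00,Tseng00} and the median $K$-flats algorithm when $p=1$ \cite{ZSL09}. The closest earlier work is \cite{LZ11}. It assumes spherically symmetric inliers on subspaces $L_i^*$ with weights $\alpha_i$, and outliers with weight $\alpha_0$. For $M=K$ and $p\le1$ it establishes exact recovery under the condition
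\begin{equation}\label{eq:LZ}
\alpha_0<\tau_0\,\min_{i\ge1}\alpha_i\cdot\min\Bigl(1,\ \min_{i\ne j}\dist_{\mathrm G}(L_i^*,L_j^*)^p/2^p\Bigr),
\end{equation}
where $\tau_0<1$ and $\dist_{\mathrm G}$ is the geodesic distance between subspaces. It also contains a generic non-recovery theorem for $p>1$. The companion paper \cite{LZ14} treats $M=1$ and allows any fraction of spherically symmetric outliers. Later guarantees for $K$-subspaces \cite{WLSB22,LWB26} take $M=K$ and have no outlier component. For a single subspace, see the survey \cite{LM18} and the adversarial analysis in \cite{ML19}. We know of no recovery theory for the minimizers of \eqref{eq:energy} when $M>K$.

Asking for a short list that contains the true parameter, when most of the data may be outliers, is the list-decoding problem of \cite{CSV17}. For subspaces it was studied by Raghavendra and Yau \cite{RY20} and by Bakshi and Kothari \cite{BK21}, who designed polynomial-time sum-of-squares algorithms. It is observed in \cite{BK21} that, computation aside, anti-concentration of the inliers permits exact recovery with a list of size $O(1/\alpha)$, where $\alpha$ is the fraction of inliers. Thus the existence of short lists is known. Our question is whether the ordinary energy \eqref{eq:energy} produces one, and we make no claim about running time.

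The idea that additional components can absorb outliers is familiar in cluster analysis. See \cite{Hennig04} for location--scale mixtures and \cite{BH14} for its limitations in centroid clustering. Our upper bounds use exchange arguments of the kind developed for local search \cite{KPR00,AGKMMP04} and for optimal quantizers \cite{GLP08}. We combine them with the Voronoi-type regions of \cite{LZ11} and with a weighted version of the union bound in \cite[Lemma~2.1]{LZ11}.

\subsection{Basic conventions and notation}

We write $\B$ for the closed unit ball of $\R^D$, $\GDd$ for the set of its $d$-subspaces, where $1\le d<D$, and $P_L$ for the orthogonal projection onto $L$. The principal angles between $L,L'\in\GDd$ are $\theta_1(L,L')\ge\cdots\ge\theta_d(L,L')$. We use the metric $\delta(L,L')=\sin\theta_1(L,L')=\|P_L-P_{L'}\|$, which satisfies
\begin{equation}\label{eq:lip}
|\dist(x,L)-\dist(x,L')|\le\|x\|\,\delta(L,L').
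\end{equation}
If $v_1,\ldots,v_d$ are the corresponding principal vectors in $L$, then
\begin{equation}\label{eq:angles}
\dist^2(y,L')=\sum_{k=1}^d\sin^2\theta_k(L,L')\,\langle y,v_k\rangle^2\qquad\text{for all }y\in L.
\end{equation}
For a tuple $\cS=(L_1,\ldots,L_M)$ we put
\[
\theta_r(\cS,L)=\min_{1\le j\le M}\theta_r(L_j,L).
\]
Thus $\theta_1(\cS,L)=0$ means that $L$ belongs to $\cS$. A small value of $\theta_r(\cS,L)$ means that one member of $\cS$ nearly contains all but $r-1$ dimensions of $L$.

We call $\cS$ \emph{stable} for $\nu$ if $e_p(\nu,\cS)$ cannot be decreased by replacing a single member of $\cS$ with another $d$-subspace. Every global minimizer is stable. As in \cite{LZ11}, an event concerning a sample of size $N$ holds \emph{with overwhelming probability} (w.o.p.) if its probability is at least $1-Ce^{-N/C}$. Here $C$ may depend on all parameters, including $M$, but not on $N$. We abbreviate $\min(a,b)$ to $a\wedge b$ and $\max(a,b)$ to $a\vee b$.

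\subsection{Setting of this paper}

Let $L_1^*,\ldots,L_K^*$ be distinct $d$-subspaces. The data set $\X$ consists of $N$ independent points from a mixture $\mu$ supported in $\B$. With probability $\alpha_0\ge0$ a point is an outlier, drawn from an arbitrary distribution $\mu_0$. With probability $\alpha_i>0$, $1\le i\le K$, it has the form $y+\xi$, where $y$ is drawn from a distribution $\mu_i$ on $L_i^*$, $\xi\perp L_i^*$ and $\|\xi\|\le\varepsilon$. We denote the empirical distribution of $\X$ by $\hat\mu_N$.

We say that $\mu$ is a \emph{$\Lambda$-spread HLM distribution with noise level $\varepsilon$} if
\begin{equation}\label{eq:spread}
\mu_i(y:\|P_Vy\|\le t)\le(\Lambda t)^{\dim V}
\end{equation}
for all $1\le i\le K$, all $t>0$ and all nonzero subspaces $V\subseteq L_i^*$. This holds for some $\Lambda$ whenever each $\mu_i$ has a bounded density on $L_i^*$. To treat spheres, recall that if $u$ is uniform on the unit sphere of $\R^n$ and $\dim V=k\ge1$, then
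\begin{equation}\label{eq:sphere}
\Pr(\|P_Vu\|\le t)\le\bigl(t\sqrt{en/k}\bigr)^k
\end{equation}
(see \cite[Lemma~2.2]{DG03}; the bound is trivial if $k=n$ or $t^2\ge k/n$). Hence the uniform distribution on the unit sphere of $L_i^*$ satisfies \eqref{eq:spread} with $\Lambda=\sqrt{ed}$. Up to scaling, our setting includes the weakly spherically symmetric model of \cite{LZ11}: one declares the inliers of very small norm or atypically large noise to be outliers.

For exact recovery we use three constants. The first two are
\begin{equation}\label{eq:tau}
\alpha=\min_{1\le i\le K}\alpha_i\qquad\text{and}\qquad\tau=\frac{\alpha}{4(2\Lambda)^p}.
\end{equation}
The third is any radius $\rho\in(0,1]$ such that
\begin{equation}\label{eq:rho}
\mu\bigl(x:0<\dist(x,L_i^*)\le\rho\bigr)\le\tau/4\qquad\text{for all }1\le i\le K.
\end{equation}
Such a radius exists for every $\mu$, because the sets in \eqref{eq:rho} decrease to the empty set as $\rho\downarrow0$.

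\subsection{Statistical problems of this paper}

Let $\cS$ be an $M$-tuple minimizing $e_p(\hat\mu_N,\cdot)$. The first problem is whether $\cS$ contains $L_1^*,\ldots,L_K^*$ w.o.p.\ when $M$ is large, and how large $M$ must be. The second is to determine how much of $L_i^*$ survives when this fails, that is, for which $r$ the angle $\theta_r(\cS,L_i^*)$ must be small. In both problems $M$ is fixed before $N$ grows.

\subsection{Main theory}

Our first theorem shows that for $p\le1$ overfitting removes condition \eqref{eq:LZ} altogether.

\begin{theorem}\label{thm:exact}
Let $\mu$ be a $\Lambda$-spread HLM distribution without noise, and let $0<p\le1$. Suppose that $M\ge M_0$, where
\begin{equation}\label{eq:M0}
M_0=\begin{cases}\rho^{-p}\,(2/\tau)^{1/(1-p)},&0<p<1,\\[3pt] 2\,\bigl(90/(\tau\rho)\bigr)^{D},&p=1.\end{cases}
\end{equation}
Then w.o.p.\ every $M$-tuple that is stable for $\hat\mu_N$, and in particular every global minimizer, contains all of $L_1^*,\ldots,L_K^*$.
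\end{theorem}

For $p<1$, neither $M_0$ nor the probability estimate depends on $D$. If $p\le1/2$ and $p\le1/\log(2\Lambda/(\alpha\rho))$, then $M_0\le64e^2/\alpha$. This is the best possible order for any list, since $K$ can be $\lfloor1/\alpha\rfloor$.

The second theorem allows noise and any exponent $p$, and it controls each principal angle separately.

\begin{theorem}\label{thm:near}
For each $p>0$ there is a constant $C_p$ with the following property. Let $\mu$ be a $\Lambda$-spread HLM distribution with noise level $\varepsilon\ge0$, and let $M\ge1$. Then w.o.p.\ every $M$-tuple $\cS$ that is stable for $\hat\mu_N$ satisfies
\begin{equation}\label{eq:near}
\sin\theta_r(\cS,L_i^*)\le C_p\,\Lambda\,M^{1/r}\left(\varepsilon+\Bigl(\frac{1-\alpha_i}{\alpha_i\,M^{1+(p\wedge1)/D}}\Bigr)^{1/p}\right)
\end{equation}
for all $1\le i\le K$ and $1\le r\le d$. When $r=d$, the factor $M^{1/r}$ can be omitted.
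\end{theorem}

Without noise, the bound is $O(M^{1/r-1/p})$ uniformly in $D$ and $\mu_0$, so it tends to zero when $r>p$. The last theorem shows that this restriction is necessary, already for $K=1$.

\begin{theorem}\label{thm:lower}
Let $p>0$, $1\le r<d$ and $D\ge5d$, and put $\kappa=2p(d+1)/(D-d)$. Let $K=1$ and $\varepsilon=0$, and let $\mu_1$ be any distribution on $L_1^*\cap\B$. There is a constant $C_0$, depending only on $d$ and $p$, such that the following hold.
\begin{enumerate}
\item[(a)] For every $M\ge1$ and $0<\lambda\le1$ there is an outlier distribution $\mu_0$, supported at distance at least $\lambda/4$ from $L_1^*$, such that if
\begin{equation}\label{eq:lower}
\alpha_0/\alpha_1\ge C_0\,\lceil\lambda^pM\rceil^{\,1-p/r}\,M^{\kappa},
\end{equation}
then w.o.p.\ every $M$-tuple $\cS$ minimizing $e_p(\hat\mu_N,\cdot)$ satisfies $\sin\theta_r(\cS,L_1^*)\ge\lambda/3$.
\item[(b)] If $p>r(1+\kappa)$, then there is a single outlier distribution $\mu_0$ with the following property. For every $\alpha_0>0$ there are infinitely many $M$ for which, w.o.p., every minimizing $M$-tuple $\cS$ satisfies $\sin\theta_r(\cS,L_1^*)\ge1/3$.
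\end{enumerate}
\end{theorem}

Take $K=1$, $\varepsilon=0$ and $r<d$, and fix $d$, $p$ and $\Lambda$. By Theorem~\ref{thm:near} and by Theorem~\ref{thm:lower} with $\lambda=1$, the largest ratio $\alpha_0/\alpha_1$ up to which $\sin\theta_r(\cS,L_1^*)<1/3$ is guaranteed is, within constant factors,
\[
M^{\,1-p/r+\Theta(1/D)}.
\]
The last term of the exponent contributes a bounded factor once $D\ge\log M$. Consequently, $\theta_r(\cS,L_1^*)$ tends to zero as $M\to\infty$ for every $\alpha_1>0$, uniformly in $D$ and $\mu_0$, if and only if $r>p$ or $r=d$. In this sense,
\begin{center}
\emph{overfitted $l_p$ minimization loses exactly $\lfloor p\rfloor\wedge(d-1)$ dimensions.}
\end{center}

The two exponents used most in practice are both critical. Exact recovery by $l_1$ minimization always succeeds eventually, but it may need exponentially many subspaces in $D$ (Section~\ref{sec:M0}). This separates $p=1$ from $p<1$, whereas \eqref{eq:LZ} treats them alike. For $l_2$ minimization, overfitting can destroy a good estimate. Theorem~\ref{thm:lower}(b) applies with $p=2$ and $r=1$ to planes in $\R^{15}$. When $\alpha_0$ is small, a single fitted plane is close to $L_1^*$ by \eqref{eq:near}. Yet for infinitely many $M$, none of the $M$ fitted planes is close to $L_1^*$, although $L_1^*$ carries almost all the data.

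\subsection{Structure of the paper}

Sections~\ref{sec:exact}, \ref{sec:near} and~\ref{sec:lower} prove the three theorems in order. Section~\ref{sec:discussion} describes extensions and open questions. The auxiliary lemmata are proved in the Appendix.

\section{Proof of Theorem \ref{thm:exact}}\label{sec:exact}

\subsection{Preliminaries}

Let $\X_i$ be the set of data points drawn from the $i$th component, and let $N_i$ be their number. Consider a probability measure $\nu$ on $\B$, a tuple $\cS=(L_1,\ldots,L_M)$ and one more subspace $L\in\GDd$. The \emph{gain} of $L$ is the decrease in energy obtained by appending $L$ to $\cS$:
\begin{equation}\label{eq:gain}
G(L)=\int\bigl(\dist^p(x,\cS)-\dist^p(x,L)\bigr)_+\,d\nu(x).
\end{equation}
We denote by $\cS^{(j)}$ the tuple obtained from $\cS$ by replacing $L_j$ with $L$. The Voronoi-type region of $L_j$ in the enlarged tuple is
\[
Y_j=\{x\in\B:\dist(x,L_j)<\dist(x,\cS^{(j)})\}.
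\]
The regions $Y_1,\ldots,Y_M$ are disjoint from each other and from $L$.

\subsection{Auxiliary lemmata}

The first lemma limits how well other subspaces can imitate $L_i^*$.

\begin{lemma}\label{lem:cover}
Assume \eqref{eq:spread} and let $\theta_r(\cS,L_i^*)>0$. Then $\mu_i(y:\dist(y,\cS)>t)\ge1/2$ whenever
\[
0<t\le\frac1{2\Lambda}\Bigl(\sum_{j=1}^M\frac1{\sin^{r}\theta_r(L_j,L_i^*)}\Bigr)^{-1/r}.
\]
If $r=d$, the same conclusion holds whenever $0<t\le\sin\theta_d(\cS,L_i^*)/(2\Lambda)$.
\end{lemma}

The second lemma transfers this estimate to the sample at all scales simultaneously.

\begin{lemma}\label{lem:vc}
With probability at least $1-8K(N+1)^{M(d^2+1)}e^{-N\alpha^2/512}$ the following holds for every $1\le i\le K$, every $M$-tuple $\cS$ and every $t>0$. If $\mu_i(y:\dist(y,\cS)>t)\ge1/2$, then at least $\alpha_iN/4$ points $x\in\X_i$ satisfy $\dist(P_{L_i^*}x,\cS)>t$.
\end{lemma}

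The third lemma is the only place where stability is used. Throughout Sections~\ref{sec:exact} and~\ref{sec:near} we put
\begin{equation}\label{eq:h}
h=3\,(2/M)^{1/D}.
\end{equation}
If $h\le1$, then $\B$ has an $h$-net $\mathcal N$ with at most $(1+2/h)^D\le M/2$ points.

\begin{lemma}\label{lem:exchange}
Let $\cS$ be stable for $\nu$ and let $L\in\GDd$. Then for every $j$,
\begin{equation}\label{eq:exchange}
G(L)\le\int_{Y_j}\bigl(\dist^p(x,\cS^{(j)})-\dist^p(x,L_j)\bigr)\,d\nu(x).
\end{equation}
Moreover, there is a set $J$ of at least $M/2$ indices such that
\begin{equation}\label{eq:redundant}
\dist(x,\cS^{(j)})\le\dist(x,L_j)+2h\qquad\text{for all }j\in J\text{ and }x\in\B.
\end{equation}
\end{lemma}

\subsection{The gain of a missing subspace}

Let $\nu=\hat\mu_N$ and $Z_i=\{x:0<\dist(x,L_i^*)\le\rho\}$. By \eqref{eq:rho} and Hoeffding's inequality, with probability at least $1-Ke^{-N\tau^2/8}$,
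\begin{equation}\label{eq:Z}
\nu(Z_i)\le\tau/2\qquad\text{for all }1\le i\le K.
\end{equation}
We work on the intersection of this event with that of Lemma~\ref{lem:vc}. The rest of the argument is deterministic.

Suppose that a stable $M$-tuple $\cS$ does not contain $L_i^*$. Take $L=L_i^*$ and write
\[
G=G(L_i^*),\qquad \delta_j=\delta(L_j,L_i^*)>0,\qquad T=\sum_{j=1}^M\frac1{\delta_j}.
\]
By Lemma~\ref{lem:cover} with $r=1$ and Lemma~\ref{lem:vc}, at least $\alpha_iN/4$ data points lie on $L_i^*$ at distance more than $1/(2\Lambda T)$ from $\cS$. Therefore
\begin{equation}\label{eq:Glow}
G\ge\tau\,T^{-p}.
\end{equation}
Since $L_i^*$ belongs to $\cS^{(j)}$, \eqref{eq:exchange} gives
\begin{equation}\label{eq:Gup}
G\le\int_{Y_j}\bigl(\dist^p(x,L_i^*)-\dist^p(x,L_j)\bigr)\,d\nu(x),\qquad1\le j\le M.
\end{equation}
We will reach a contradiction by summing the inequalities \eqref{eq:Gup} with the weights $1/\delta_j$.

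\subsection{The case $0<p<1$}

For $x\in Y_j$ put $a=\dist(x,L_i^*)$ and $b=\dist(x,L_j)$. Then $b<a\le b+\delta_j$ by \eqref{eq:lip}, so $a^p-b^p\le\delta_j^p$. If in addition $x\notin Z_i$, then $a>\rho$. Since $b^p\ge a^{p-1}b$, in this case
\[
a^p-b^p\le a^{p-1}(a-b)\le\rho^{p-1}\delta_j.
\]
Thus \eqref{eq:Glow} and \eqref{eq:Gup} imply that
\[
\tau\,T^{-p}\le\delta_j^p\,\nu(Y_j\cap Z_i)+\rho^{p-1}\delta_j\,\nu(Y_j).
\]
We divide by $\delta_j$ and sum over $j$. Using $\delta_j^{p-1}\le T^{1-p}$, the disjointness of the regions and \eqref{eq:Z}, we obtain
\[
\tau\,T^{1-p}\le\frac\tau2\,T^{1-p}+\rho^{p-1},\qquad\text{that is,}\qquad T\le\rho^{-1}(2/\tau)^{1/(1-p)}.
\]
The integrand in \eqref{eq:Gup} is at most $1$, so we also have $G\le\min_j\nu(Y_j)\le1/M$. Together with \eqref{eq:Glow}, this yields
\[
M\le\frac{T^p}{\tau}\le\frac12\,\rho^{-p}(2/\tau)^{1/(1-p)}=\frac{M_0}2,
\]
which is a contradiction.

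\subsection{The case $p=1$ and conclusion of Theorem \ref{thm:exact}}

Here the assumption $M\ge M_0$ says that $h\le\tau\rho/30$. For any $L\in\GDd$, summing \eqref{eq:exchange} over $j\in J$ and using \eqref{eq:redundant} shows that
\begin{equation}\label{eq:allgains}
G(L)\le4h/M.
\end{equation}
For each $z\in\mathcal N$ choose a $d$-subspace $L^z$ containing $z$. Every $x\in\B$ is within $h$ of some $L^z$, and therefore
\[
\dist(x,\cS)\le h+\sum_{z\in\mathcal N}\bigl(\dist(x,\cS)-\dist(x,L^z)\bigr)_+.
\]
Integrating and applying \eqref{eq:allgains} gives $e_1(\nu,\cS)\le3h$. By Markov's inequality,
\begin{equation}\label{eq:markov}
\nu\bigl(x:\dist(x,\cS)>\rho/2\bigr)\le6h/\rho.
\end{equation}

We return to $L=L_i^*$ and split the sum $GT=\sum_jG/\delta_j$ in two. By \eqref{eq:allgains}, the indices with $\delta_j>\rho/2$ contribute at most $8h/\rho$. For the other indices we use $G/\delta_j\le\nu(Y_j)$, which follows from \eqref{eq:lip} and \eqref{eq:Gup}. If $\delta_j\le\rho/2$ and $x\in Y_j\setminus Z_i$, then
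\[
\dist(x,\cS)=\dist(x,L_j)\ge\dist(x,L_i^*)-\delta_j>\rho/2.
\]
By \eqref{eq:Z} and \eqref{eq:markov}, these indices contribute at most $\tau/2+6h/\rho$. In view of \eqref{eq:Glow},
\[
\tau\le GT\le\frac\tau2+\frac{14h}\rho\le\frac\tau2+\frac{14\tau}{30}<\tau.
\]
This contradiction completes the proof. \qed

\section{Proof of Theorem \ref{thm:near}}\label{sec:near}

\subsection{Two estimates of the gain}

Let $\nu=\hat\mu_N$. W.o.p.\ the event of Lemma~\ref{lem:vc} holds, and $N_i\le2\alpha_iN$ and $N-N_i\le2(1-\alpha_i)N$ for all $1\le i\le K$. Assume all of this, and fix a stable tuple $\cS$ and indices $i$ and $r$. Put
\[
t=\frac{\sin\theta_r(\cS,L_i^*)}{2\Lambda M^{1/r}}\quad\text{if }r<d,\qquad t=\frac{\sin\theta_d(\cS,L_i^*)}{2\Lambda}\quad\text{if }r=d.
\]
If $t\le3\varepsilon$, then the claim holds with $C_p=6$. We thus assume that $t>3\varepsilon$.

By Lemmata~\ref{lem:cover} and~\ref{lem:vc}, at least $\alpha_iN/4$ points $x\in\X_i$ satisfy $\dist(P_{L_i^*}x,\cS)>t$. For these points $\dist(x,\cS)>2t/3$ and $\dist(x,L_i^*)<t/3$. Hence
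\begin{equation}\label{eq:Glow2}
G(L_i^*)\ge\frac{\alpha_i}4\,(2^p-1)\,(t/3)^p.
\end{equation}

Next, we apply Lemma~\ref{lem:exchange} with $L=L_i^*$. At a point of $\X_i$, the integrand in \eqref{eq:exchange} is at most $\dist^p(x,L_i^*)\le\varepsilon^p$. For the remaining points we use the elementary inequality
\begin{equation}\label{eq:holder}
|a^p-b^p|\le(p\vee1)\,|a-b|^{p\wedge1}\qquad\text{for }a,b\in[0,1].
\end{equation}
If $j\in J$, then by \eqref{eq:redundant} the integrand on $Y_j$ is at most $(p\vee1)(2h)^{p\wedge1}$. We sum over $j\in J$ and note that $2h\le12M^{-1/D}$. This gives
\begin{equation}\label{eq:Gup2}
\frac M2\,G(L_i^*)\le2\alpha_i\varepsilon^p+24\,(p\vee1)(1-\alpha_i)\,M^{-(p\wedge1)/D}.
\end{equation}
Comparing \eqref{eq:Glow2} with \eqref{eq:Gup2}, we find a constant $C$, depending only on $p$, such that
\[
t^p\le C\Bigl(\varepsilon^p+\frac{1-\alpha_i}{\alpha_i\,M^{1+(p\wedge1)/D}}\Bigr).
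\]
Taking $p$th roots proves the theorem. \qed

\subsection{Remark on the choice of $M$}

When $\varepsilon>0$, the first term in \eqref{eq:near} grows with $M$. For $p<1$ and $0<\varepsilon\le1$, the choice $M=\lceil1/(\alpha\varepsilon^p)\rceil$ gives
\[
\sin\theta_1(\cS,L_i^*)\le4C_p\,\Lambda\,\varepsilon^{1-p}/\alpha\qquad\text{for all }1\le i\le K.
\]
This estimate does not involve $D$, the outlier distribution or the relative position of the underlying subspaces.

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

\subsection{Preliminaries}

\subsubsection{Notation}

We write $L^*=L_1^*$, $P=P_{L^*}$, $P^\perp=I-P$ and $n=D-d\ge4d$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d$ and $p$.

\subsubsection{Auxiliary lemmata}

The first lemma provides well-separated directions in which the outliers can leave $L^*$.

\begin{lemma}\label{lem:packing}
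There are $d$-subspaces $V_1,V_2,\ldots$ of $L^{*\perp}$ such that, for every $M$,
\[
\dist(v,V_k)\ge\sigma_M\|v\|\quad\text{for all distinct }j,k\le M\text{ and }v\in V_j,\qquad\text{where }\sigma_M=M^{-2/n}/14.
\]
\end{lemma}

The second lemma says that one subspace cannot profit from serving parts of several separated clusters.

\begin{lemma}\label{lem:rigid}
Let $0<s\le1$ and $\Lambda_0\ge1$. Let $\{F_j\}$ be a finite family of $d$-subspaces, and let $\nu_j$ be probability measures on $F_j\cap\B$. Assume that
\begin{enumerate}
\item[(i)] $\dist(x,F_k)\ge4s$ whenever $x\in\supp(\nu_j)$ and $k\ne j$;
\item[(ii)] $\nu_j(x:|\langle x,v\rangle|\le u)\le\Lambda_0u$ for all $j$, all unit vectors $v\in F_j$ and all $u>0$.
\end{enumerate}
Put $t=s^{d+1}/(2^{d+2}\Lambda_0)$ and $w(L)=\sum_j\nu_j(x:\dist(x,L)\le t)$. Then $w(L)\le1$ for all $L\in\GDd$. If $\delta(L,F_j)>s$ for all $j$, then $w(L)\le1/4$.
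\end{lemma}

\subsection{A special case}

We first describe the idea informally when $d=2$, $r=1$ and $D=M+2$. Let $u_1,\ldots,u_M$ span evenly spaced lines of the plane $L^*$, and let $e_1,\ldots,e_M$ be an orthonormal basis of $L^{*\perp}$. Put outliers of mass $\alpha_0/M$ on each plane $\Sp(u_j,e_j)$, away from $L^*$. These $M$ planes fit the outliers exactly and pass within $\pi/(2M)$ of every inlier, so their energy is at most $\alpha_1(\pi/(2M))^p$. A tuple that spends one plane near $L^*$ has only $M-1$ planes left for $M$ separated clusters, and should therefore pay about $\alpha_0/M$. The first option wins when $\alpha_0/\alpha_1\gg M^{1-p}$.

The proof below uses subspaces that meet $L^*$ in codimension $r$, and it packs them into a much smaller ambient dimension.

\subsection{Construction of the outliers}

Fix an $(r+1)$-dimensional subspace $U\subseteq L^*$, which is possible because $r<d$. Choose unit vectors $u_1,u_2,\ldots$ in $U$ successively, each as far as possible from the set of its predecessors. Let $\eta_m$ be the distance from $u_{m+1}$ to $\{u_1,\ldots,u_m\}$. Then $u_1,\ldots,u_m$ form an $\eta_m$-net of the unit sphere of $U$. The sequence $\eta_m$ is nonincreasing, so $u_1,\ldots,u_{m+1}$ are $\eta_m$-separated. Since the sphere has dimension $r$, comparing areas gives
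\begin{equation}\label{eq:net}
\eta_m\le Cm^{-1/r}.
\end{equation}

Let $A_j:L^*\to V_j$ be a linear map that is isometric on the $r$-dimensional subspace $U\cap u_j^\perp$ and vanishes on its orthogonal complement in $L^*$. Thus $A_j$ has $r$ singular values equal to $1$, its other singular values are $0$, and
\begin{equation}\label{eq:Aj}
\|A_jy\|=\dist(P_Uy,\Sp(u_j))\qquad\text{for all }y\in L^*.
\end{equation}
Let $F_j=\{y+A_jy:y\in L^*\}$ be its graph. We define two families of distributions:
\begin{itemize}
\item $\nu_j$ is the law of $(y+A_jy)/2$, where $y$ is uniform on the unit sphere of $L^*$, conditioned on $\|A_jy\|\ge1/2$;
\item $\omega_j$ is the uniform distribution on the unit sphere of $V_j$.
\end{itemize}
None of these objects depends on $M$.

We claim that both $(F_j,\nu_j)_{j\le M}$ and $(V_j,\omega_j)_{j\le M}$ satisfy the assumptions of Lemma~\ref{lem:rigid}, with $s=\sigma_M/16$ and with $\Lambda_0$ depending only on $d$. For the second family this follows from Lemma~\ref{lem:packing} and \eqref{eq:sphere}. For the first family, if $x\in\supp(\nu_j)$, then $P^\perp x\in V_j$ and $\|P^\perp x\|\ge1/4$. As $P^\perp F_k\subseteq V_k$, for $k\ne j$ we get
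\[
\dist(x,F_k)\ge\dist(P^\perp x,V_k)\ge\sigma_M/4,
\]
which is (i). To check (ii), let $v=y_0+A_jy_0$ be a unit vector of $F_j$ and put $g=y_0+A_j^TA_jy_0\in L^*$. Then $\langle y+A_jy,v\rangle=\langle y,g\rangle$ for all $y\in L^*$. Moreover $\|g\|\ge1$, because $\langle y_0,g\rangle=1$ and $\|y_0\|\le1$. The conditioning event in the definition of $\nu_j$ has a positive probability that depends only on $d$ and $r$. Hence (ii) follows from \eqref{eq:sphere}.

With these values of $s$ and $\Lambda_0$, the number $t$ in Lemma~\ref{lem:rigid} satisfies
\begin{equation}\label{eq:t}
t\le s\le1/224\qquad\text{and}\qquad t^p=cM^{-\kappa}.
\end{equation}

Finally, we flatten some of the clusters toward $L^*$. Let $R=P+\lambda P^\perp$, and let $\nu_j^\lambda$ be the image of $\nu_j$ under $R$. Put $m=\lceil\lambda^pM\rceil\le M$ and $W=m+\lambda^p(M-m)\le2m$, and define
\begin{equation}\label{eq:mu0}
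\mu_0^{M,\lambda}=\frac1W\Bigl(\sum_{j=1}^m\nu_j^\lambda+\lambda^p\sum_{j=m+1}^M\omega_j\Bigr).
\end{equation}
This probability measure is supported in $\B$, at distance at least $\lambda/4$ from $L^*$. We will compare all tuples with
\[
\cS^{M,\lambda}=(RF_1,\ldots,RF_m,V_{m+1},\ldots,V_M).
\]

\subsection{Proof in expectation}

\begin{proposition}\label{prop:expect}
The tuple $\cS^{M,\lambda}$ satisfies
\begin{equation}\label{eq:planted}
e_p(\mu_0^{M,\lambda},\cS^{M,\lambda})=0\qquad\text{and}\qquad e_p(\mu_1,\cS^{M,\lambda})\le C\lambda^pm^{-p/r}.
\end{equation}
Every $M$-tuple $\cS$ with $\sin\theta_r(\cS,L^*)<\lambda/3$ satisfies
\begin{equation}\label{eq:bad}
e_p(\mu_0^{M,\lambda},\cS)\ge c\,\lambda^pm^{-1}M^{-\kappa}.
\end{equation}
\end{proposition}

\begin{proof}
The equality in \eqref{eq:planted} holds by construction. If $y\in L^*\cap\B$, then $y+\lambda A_jy\in RF_j$. By \eqref{eq:net} and \eqref{eq:Aj},
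\[
\dist(y,\cS^{M,\lambda})\le\lambda\min_{j\le m}\|A_jy\|\le C\lambda m^{-1/r},
\]
which proves the inequality in \eqref{eq:planted}.

To prove \eqref{eq:bad}, we measure the outlier mass served by a subspace $L\in\GDd$ by
\[
w_1(L)=\sum_{j=1}^m\nu_j^\lambda(x:\dist(x,L)\le\lambda t),\qquad w_2(L)=\sum_{j=m+1}^M\omega_j(x:\dist(x,L)\le t).
\]
Let $L'=R^{-1}L$. Since $\dist(Rx,L)\ge\lambda\dist(x,L')$, we have
\[
w_1(L)\le\sum_{j=1}^m\nu_j(x:\dist(x,L')\le t).
\]
Lemma~\ref{lem:rigid} thus gives $w_1(L)\le1$ and $w_2(L)\le1$. We distinguish three cases.

\smallskip
\emph{Case 1: $\delta(L',F_j)\le s$ for some $j\le m$.} The linear map $Qx=P^\perp x-A_jPx$ has norm at most $\sqrt2$ and vanishes on $F_j$. Also, $x=(Px+A_jPx)+Qx$. For $x\in L'$ it follows that
\[
\|Qx\|\le\sqrt2\,\dist(x,F_j)\le\sqrt2\,s\|x\|\le\sqrt2\,s\bigl(\sqrt2\,\|Px\|+\|Qx\|\bigr),
\]
and so $\|Qx\|\le\|Px\|/2$ by \eqref{eq:t}. Therefore $L'$ is the graph of a map $A:L^*\to L^{*\perp}$ with $\|A-A_j\|\le1/2$, and $L$ is the graph of $\lambda A$. The singular values of $\lambda A$ are the tangents of the principal angles between $L$ and $L^*$. Hence
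\[
\tan\theta_r(L,L^*)\ge\lambda/2\qquad\text{and}\qquad\tan\theta_1(L,L^*)\le3/2.
\]
The first inequality gives $\sin\theta_r(L,L^*)\ge\lambda/3$. By the second, every unit vector of $L^{*\perp}$ is at distance at least $\cos\theta_1(L,L^*)>1/2$ from $L$, so $w_2(L)=0$.

\smallskip
\emph{Case 2: $\delta(L,V_j)\le s$ for some $m<j\le M$.} By \eqref{eq:lip}, $\dist(x,L)\ge\|Px\|-s$ for all $x\in\B$. Applying this to the unit vectors of $L^*$ gives $\sin\theta_r(L,L^*)\ge1-s\ge\lambda/3$. On the supports of $\nu_1^\lambda,\ldots,\nu_m^\lambda$ we have $\|Px\|=1/2$, so $w_1(L)=0$.

\smallskip
\emph{Case 3: neither of the above.} By Lemma~\ref{lem:rigid}, $w_1(L)\le1/4$ and $w_2(L)\le1/4$.

\smallskip
In all cases $w_1(L)+w_2(L)\le1$. If $\sin\theta_r(L,L^*)<\lambda/3$, then only Case~3 is possible and $w_1(L)+w_2(L)\le1/2$. For a tuple $\cS$ as in the statement, the sum of $w_1+w_2$ over its members is therefore at most $M-1/2$. There are $M$ clusters, each of unit mass before weighting, so
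\[
\sum_{j=1}^m\nu_j^\lambda(x:\dist(x,\cS)>\lambda t)+\sum_{j=m+1}^M\omega_j(x:\dist(x,\cS)>t)\ge\frac12.
\]
By \eqref{eq:mu0}, $e_p(\mu_0^{M,\lambda},\cS)\ge(\lambda t)^p/(2W)\ge(\lambda t)^p/(4m)$. Now \eqref{eq:bad} follows from \eqref{eq:t}.
\end{proof}

\subsection{Conclusion of Theorem \ref{thm:lower}}

By \eqref{eq:lip} and \eqref{eq:holder}, the functions $\cS\mapsto\dist^p(x,\cS)$, $x\in\B$, are uniformly equicontinuous on the compact space $\GDd^M$, and they take values in $[0,1]$. Hoeffding's inequality on a finite net shows that for each $\gamma>0$, w.o.p.\ $|e_p(\hat\mu_N,\cS)-e_p(\mu,\cS)|<\gamma$ for all $\cS$. It is thus enough to prove the strict inequality
\begin{equation}\label{eq:gap}
e_p(\mu,\cS^{M,\lambda})<\inf\{e_p(\mu,\cS):\sin\theta_r(\cS,L^*)<\lambda/3\}.
\end{equation}

For part (a), take $\mu_0=\mu_0^{M,\lambda}$. By Proposition~\ref{prop:expect}, the left side of \eqref{eq:gap} is at most $C\alpha_1\lambda^pm^{-p/r}$, and the right side is at least $c\,\alpha_0\lambda^pm^{-1}M^{-\kappa}$. Hence \eqref{eq:lower} implies \eqref{eq:gap} when $C_0=2C/c$.

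For part (b), take $\lambda=1$ and choose $\beta>0$ with $1+\kappa+\beta<p/r$. Fix an integer $q\ge2\vee(p/(r\beta))$, let $M_l=2^{q^l}$, and define
\[
\mu_0=b\sum_{l=1}^\infty M_l^{-\beta}\,\mu_0^{M_l,1},
\]
where $b>0$ makes the total mass equal to $1$. Let $M=M_l$. The tuple $\cS^{M,1}=(F_1,\ldots,F_M)$ fits the first $l$ terms of this series exactly. The remaining terms have total mass $O(M_{l+1}^{-\beta})=O(M^{-p/r})$, with a constant independent of $l$. By \eqref{eq:planted}, the left side of \eqref{eq:gap} is $O(M^{-p/r})$. Applying \eqref{eq:bad} to the $l$th term alone, we see that the right side is at least $c\,b\,\alpha_0M^{-1-\kappa-\beta}$. Thus \eqref{eq:gap} holds for all sufficiently large $l$. \qed

\subsection{Remark on the size of $M_0$}\label{sec:M0}

Theorem~\ref{thm:lower} shows that \eqref{eq:M0} is essentially optimal for $d\ge2$. Let $K=1$ and let $\mu_1$ be uniform on the unit sphere of $L^*$, so that $\tau=c\alpha$. Given $\rho\le1/5$, apply part (a) with $r=1$ and $\lambda=5\rho$. The outliers are farther than $\rho$ from $L^*$, so \eqref{eq:rho} holds.

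Suppose first that $p<1$ and $D\ge5d+\log M$. Then $M^\kappa\le C$, and \eqref{eq:lower} holds whenever
\[
\alpha\le c\qquad\text{and}\qquad M\le c\,\rho^{-p}\alpha^{-1/(1-p)}.
\]
For these $M$ the minimizer does not contain $L^*$. This matches $M_0$ in both $\alpha$ and $\rho$, up to a factor depending only on $d$ and $p$.

If $p=1$ and $D\ge5d$, then \eqref{eq:lower} holds whenever
\[
\alpha\le c\qquad\text{and}\qquad M\le(c/\alpha)^{(D-d)/(2d+2)}.
\]
For fixed $d$ and $\rho$ and small $\alpha$, the worst-case threshold for $l_1$ minimization is therefore $\alpha^{-\Theta(D)}$.

\section{Discussion}\label{sec:discussion}

We have seen that additional subspaces make $l_p$ minimization robust to any fraction of outliers when $p\le1$, and that they can make it less robust when $p>1$. We close with some extensions and limitations of these results.

\subsection{Extracting the underlying subspaces from the list}

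In general one cannot tell which members of $\cS$ are the underlying subspaces, since $\mu_0$ may contain further clusters of the same kind. Suppose, however, that $\varepsilon=0$ and that $\mu_0$ vanishes on every $d$-subspace. By \eqref{eq:spread}, the $L_i^*$ are then the only $d$-subspaces of positive $\mu$-measure. A set shattered by $\GDd$ is linearly independent and lies in a $d$-subspace, so this class has VC dimension at most $d$. By \eqref{eq:vc} below, w.o.p.\ the members of $\cS$ that contain at least $\alpha N/2$ data points are exactly the underlying ones. Theorem~\ref{thm:exact} thus recovers $K$ as well.

\subsection{More general outliers}

The proof of Theorem~\ref{thm:near} uses only the number of outliers and the fact that they lie in $\B$. They may be chosen by an adversary who has seen the inliers. The same is true of Theorem~\ref{thm:exact} as long as \eqref{eq:Z} holds. Unbounded outliers can be handled by projecting the data to the unit sphere, provided that the projected inliers fit our setting.

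\subsection{Stability of the counterexamples}

The failures in Theorem~\ref{thm:lower} are not caused by the singularity of $\mu_0$. For fixed $M$, the strict inequality \eqref{eq:gap} persists under small perturbations of $\mu$ in the weak topology. The conclusion of part (a) about minimizers therefore also holds for some outlier distributions with a positive density on $\B$, and with sufficiently small noise. Nor is the assumption $K=1$ essential. Further inlier components of arbitrary weights can be placed on the members of $\cS^{M,\lambda}$, since they add nothing to the energy of that tuple.

\subsection{Open directions}

We have not determined the exact coefficient of $1/D$ in the exponent $1-p/r+\Theta(1/D)$. We also do not claim that the dependence of our bounds on $d$, or the noise term in \eqref{eq:near}, is optimal. Theorem~\ref{thm:lower}(b) gives failure along a sparse sequence of values of $M$, and we do not know whether a single distribution can cause failure for all large $M$. Finally, our lower bounds use outliers that are aligned with $L^*$. It would be interesting to find the number of subspaces that $l_1$ minimization needs when $K>1$ and the outliers are spherically symmetric.

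\appendix
\section{Supplementary details}

\subsection{Proof of Lemma \ref{lem:cover}}

Let $s_j=\sin\theta_r(L_j,L_i^*)$. Let $E_j\subseteq L_i^*$ be spanned by the principal vectors of the $r$ largest angles between $L_i^*$ and $L_j$. By \eqref{eq:angles}, $\dist(y,L_j)\ge s_j\|P_{E_j}y\|$ for all $y\in L_i^*$. A union bound and \eqref{eq:spread} give
\[
\mu_i(y:\dist(y,\cS)\le t)\le\sum_{j=1}^M(\Lambda t/s_j)^r\le2^{-r}\le1/2.
\]
If $r=d$, then $\dist(y,\cS)\ge\|y\|\min_js_j$. The event $\dist(y,\cS)\le t$ then forces $\|y\|\le1/(2\Lambda)$, which has probability at most $2^{-d}$. \qed

\subsection{Proof of Lemma \ref{lem:vc}}

We use the Vapnik--Chervonenkis inequality \cite[Theorem~12.5]{DGL96}. It states that if a class $\mathcal A$ picks out at most $\Pi$ subsets from any $N$ points, then a distribution $\pi$ and its empirical distribution $\hat\pi_N$ satisfy
\begin{equation}\label{eq:vc}
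\Pr\Bigl(\sup_{A\in\mathcal A}|\hat\pi_N(A)-\pi(A)|>u\Bigr)\le8\,\Pi\,e^{-Nu^2/32}.
\end{equation}
Fix $i$. The functions $y\mapsto\dist^2(y,L)-t^2$ on $L_i^*$, for $L\in\GDd$ and $t>0$, lie in a linear space of dimension at most $d^2+1$. Their positivity sets thus have VC dimension at most $d^2+1$, and by Sauer's lemma they pick out at most $(N+1)^{d^2+1}$ subsets from $N$ points \cite[Chapter~13]{DGL96}.

Label each data point by its mixture component, and consider the events
\[
\{\text{the label of }x\text{ is }i\text{ and }\dist(P_{L_i^*}x,\cS)>t\}.
\]
Apart from the fixed condition on the label, each event is an intersection of $M$ positivity sets. We may therefore take $\Pi=(N+1)^{M(d^2+1)}$. Under the hypothesis of the lemma, such an event has probability at least $\alpha_i/2$. We apply \eqref{eq:vc} with $u=\alpha_i/4$ and take a union bound over $i$. \qed

\subsection{Proof of Lemma \ref{lem:exchange}}

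Let $\cS^+=(L_1,\ldots,L_M,L)$. Stability gives $e_p(\nu,\cS)\le e_p(\nu,\cS^{(j)})$, so
\[
G(L)=e_p(\nu,\cS)-e_p(\nu,\cS^+)\le e_p(\nu,\cS^{(j)})-e_p(\nu,\cS^+).
\]
The distance $\dist(x,\cS^+)$ equals $\dist(x,L_j)$ on $Y_j$ and equals $\dist(x,\cS^{(j)})$ on $\B\setminus Y_j$. This proves \eqref{eq:exchange}.

If $h>1$, then \eqref{eq:redundant} holds for every $j$, as all distances are at most $1$. Otherwise, for each $z\in\mathcal N$ choose an index $j(z)$ minimizing $\dist(z,L_j)$. Let $J$ consist of the indices that are never chosen, so that $|J|\ge M/2$. Given $j\in J$ and $x\in\B$, take $z\in\mathcal N$ within $h$ of $x$. The subspace $L_{j(z)}$ belongs to $\cS^{(j)}$, and
\[
\dist(x,L_{j(z)})\le\dist(z,L_{j(z)})+h\le\dist(z,L_j)+h\le\dist(x,L_j)+2h.
\]
This proves \eqref{eq:redundant}. \qed

\subsection{Proof of Lemma \ref{lem:packing}}

By \eqref{eq:angles}, the required property is $\sin\theta_d(V_j,V_k)\ge\sigma_M$, which is symmetric in $j$ and $k$. Since $\sigma_M$ decreases with $M$, it is enough to choose $V_M$ given $V_1,\ldots,V_{M-1}$. Write $\sigma=\sigma_M$, and let $V$ be a uniformly random $d$-subspace of $L^{*\perp}$. For a fixed unit vector $v\in L^{*\perp}$, \eqref{eq:sphere} and $n\ge4d$ give
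\[
\Pr(\dist(v,V)\le2\sigma)\le\bigl(2\sigma\sqrt{en/(n-d)}\bigr)^{n-d}\le(4\sigma)^{n-d}.
\]
For each $k<M$, the unit sphere of $V_k$ has a $\sigma$-net with at most $(3/\sigma)^d$ points. Hence
\[
\Pr(\sin\theta_d(V,V_k)<\sigma)\le12^d(4\sigma)^{n-2d}\le12^{n/4}(4\sigma)^{n/2}\le(14\sigma)^{n/2}=1/M.
\]
With positive probability none of these $M-1$ events occurs, and we can then take $V_M=V$. \qed

\subsection{Proof of Lemma \ref{lem:rigid}}

Note that $t\le s$. Suppose first that $\delta(L,F_j)\le s$ for some $j$. If $k\ne j$ and $x\in\supp(\nu_k)$, then $\dist(x,L)\ge3s>t$ by (i) and \eqref{eq:lip}. Only the $j$th term of $w(L)$ can be nonzero, so $w(L)\le1$.

Suppose next that $\delta(L,F_j)>s$ for all $j$. By \eqref{eq:angles}, each $F_j$ contains a unit vector $v_j$ such that $\dist(x,L)\ge s|\langle x,v_j\rangle|$ on $F_j$. By (ii), every term of $w(L)$ is at most $\Lambda_0t/s$.

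It remains to count the nonzero terms. For each of them choose $x_j\in\supp(\nu_j)$ with $\dist(x_j,L)\le t$. By (i) these points are $4s$-separated, so their projections onto $L$ are $2s$-separated points of $L\cap\B$. Comparing $d$-dimensional volumes shows that there are at most $(1+1/s)^d\le(2/s)^d$ of them. Consequently,
\[
w(L)\le(2/s)^d\,\Lambda_0t/s=1/4.
\]
This proves both claims. \qed

\end{document}
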